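\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mdframed}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\FE}{\mathrm{FE}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{Step #1.}}

\begin{document}
\title{\textbf{The evaluation complexity of derivative-free optimization on shallow neural networks}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Finite-difference methods can be accelerated by descending on a shallow neural network fitted to past evaluations. Taminiau, Massart and Grapiglia showed that, if such a surrogate succeeds often enough, the usual $\mathcal O(n\epsilon^{-2})$ bound for finding an $\epsilon$-stationary point loses its factor $n$. We ask whether this can be guaranteed when the objective is itself a shallow network, of unknown weights and arbitrary width. We show that the optimal worst-case number of exact function evaluations for deterministic methods is
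\[
n\epsilon^{-1}+\min\{\epsilon^{-2},\,n\epsilon^{-4/3}\},
\]
up to an arbitrarily small power of $\epsilon$, for $n$ between a constant and any fixed power of $1/\epsilon$. Thus the dimension-free bound is attainable for $n\le\epsilon^{-1}$, is optimal for $\epsilon^{-2/3}\le n\le\epsilon^{-1}$, and can be beaten in lower dimensions. The upper bounds come from computing finite differences along learned directions and interrupting them early.
\end{abstract}

\section{Introduction}

We consider the problem of finding an $\epsilon$-stationary point, that is, a point with $\|\nabla f(x)\|\le\epsilon$, of a possibly nonconvex function $f:\R^n\to\R$ of which only the values can be observed. If $f$ is bounded below and $\nabla f$ is Lipschitz continuous, gradient descent with finite differences needs $\mathcal O(n\epsilon^{-2})$ evaluations \cite{Gra}. In high dimension, no Derivative-Free Optimization (DFO) method does better on this class \cite{XY,PTJ}.

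In practice, evaluations can be saved by fitting a surrogate to the data already collected \cite{Irw,TMG,BX}. Taminiau, Massart and Grapiglia \cite{TMG} follow each finite-difference iteration by gradient steps on a surrogate, for as long as these decrease $f$ sufficiently. Their best results are obtained with shallow networks
\begin{equation}\label{eq:net}
m(x)=a_0+\sum_{j}a_j\,\phi(\ip{w_j}{x}+b_j)
\end{equation}
trained on values and approximate gradients. Here $\phi(s)$ is the SoftPlus $\log(1+e^s)$, the sigmoid $1/(1+e^{-s})$ or the SiLU $s/(1+e^{-s})$. They bound the cost in terms of the average number $S$ of successful surrogate steps per iteration, and point out an ideal case, $S\ge n$, in which it drops to $\mathcal O(\epsilon^{-2}+n)$. However, $S$ is known only after the run. This suggests the following question. \emph{If $f$ really is a shallow network, can the ideal bound be guaranteed, and is it the best possible?}

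Fix one of the three activations. Since $|\phi''|\le1$, the quantity $\sum_j|a_j|\|w_j\|^2$ is the Lipschitz constant of $\nabla m$ that one obtains neuron by neuron. Let $\cN(B)$ be the closure, under locally uniform convergence of values and gradients, of the networks \eqref{eq:net} of any width for which this quantity is at most $B$. Put $\|f\|_\cN=\inf\{B:f\in\cN(B)\}$. This is a lower semicontinuous seminorm, and $\|f\circ D\|_\cN\le\|D\|^2\|f\|_\cN$ for linear maps $D$. Consider the least number of exact evaluations with which a deterministic method can return an $\epsilon$-stationary point of every $f$ with $\|f\|_\cN\le B$ and $f(0)-\inf f\le\Delta$. By rescaling, it depends only on $n$ and
\[
K=B\Delta\,\epsilon^{-2},
\]
and we denote it by $\FE(n,K)$.

\begin{theorem}\label{thm:main}
Let $Q(n,K)=n\sqrt K+\min\{K,\,nK^{2/3}\}$.
\begin{itemize}
\item[(a)] $\FE(n,K)=\mathcal O\big(Q(n,K)\log^2(nK)\big)$ for all $n\ge1$ and $K\ge2$.
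\item[(b)] For every $\delta\in(0,1)$ there are $n_0$ and $K_0$ such that $\FE(n,K)\ge K^{-\delta}Q(n,K)$ whenever $K\ge K_0$ and $n_0\le n\le K^{1/\delta}$. This holds even if the method only has to evaluate $f$ at an $\epsilon$-stationary point, without recognizing it.
\end{itemize}
\end{theorem}

For $B=\Delta=1$ there are three regimes.
\begin{center}
\begin{tabular}{|c|c|c|}\hline
Dimension & Evaluations & The ideal bound is\\\hline
$n\le\epsilon^{-2/3}$ & $n\epsilon^{-4/3}$ & improvable\\
$\epsilon^{-2/3}\le n\le\epsilon^{-1}$ & $\epsilon^{-2}$ & optimal\\
$n\ge\epsilon^{-1}$ & $n\epsilon^{-1}$ & unattainable\\\hline
\end{tabular}
\end{center}
In particular, if $n\approx\epsilon^{-a}$ with $a>1$ and $\epsilon$ is small, no deterministic training rule can ensure $S\ge n$ in the method of \cite{TMG} with fixed parameters, even on shallow networks.

The closest earlier work is by Peng, Tang and Jia \cite{PTJ}. They study objectives whose Hessian is dominated by a fixed matrix of trace at most $B$, a class that contains $\cN(B)$. On it, a randomized method needs $\mathcal O(K)$ evaluations. For $n\ge K$, they show that the deterministic complexity is $n\sqrt K$ up to a logarithmic factor, using hard functions that are not given as networks. We extend their upper bound, up to a logarithm, down to $n=\sqrt K$, and we match the randomized bound deterministically below that dimension. For $n\ll K^{1/3}$ we also improve on the randomized bound. This last improvement needs the network structure: in every fixed dimension $n\ge6$, where the trace condition is automatic, general smooth functions require $\epsilon^{-2}$ queries up to logarithms, even with gradients and randomization \cite{OPW}.

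Several ingredients have earlier origins. Our first method is a multilevel version of the subspace search of \cite{Cos,PTJ}. The second uses first-order corrected surrogates \cite{Alex} and exponentiated gradient updates \cite{KW}. Charging bad steps to an online learner is done for Hessian models in \cite{JMP}. The lower bounds use a resisting oracle \cite{NY} and a recursively hidden descent path; other multiscale constructions appear in \cite{OPW,Wu}. Network norms are estimated through Fourier and Radon transforms, in the spirit of \cite{Bar,Ong}. The factor $n$ in the first regime comes from a density argument modeled on simulation theorems in communication complexity \cite{RM,CKLM}.

Section~\ref{sec:up} describes the two methods and proves part (a). Section~\ref{sec:store} shows how to store data in a network of small norm. Section~\ref{sec:low} uses this to prove part (b).

\section{Methods with interrupted finite differences}\label{sec:up}

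After rescaling, we may take $\epsilon=K^{-1/2}$ and work under the following assumptions.

\medskip\noindent\textbf{Assumption A1} $f(0)-\inf f\le1$.

\smallskip\noindent\textbf{Assumption A2} $\|f\|_\cN\le1$.

\begin{lemma}\label{lem:H}
Under A2, there is a matrix $H\succeq0$ with $\operatorname{tr}H\le1$ such that
\[
|f(x+s)-f(x)-\ip{\nabla f(x)}{s}|\le\tfrac12s^THs\qquad\text{for all }x,s\in\R^n.
\]
\end{lemma}
\begin{proof}
For a network, take $H=\sum_j|a_j|w_jw_j^T$. For a limit of networks, take a limit point of these matrices.
\end{proof}

Given a tolerance $\tau>0$ and a subspace $E$ with orthonormal basis $(e_l)$, we write
\[
g_E(x)=\sum_l\frac{f(x+he_l)-f(x)}{h}\,e_l,\qquad h=\frac{2\tau}{\sqrt n}.
\]
Once $f(x)$ is known, this costs $\dim E$ evaluations. By Lemma~\ref{lem:H}, $\|g_E(x)-P_E\nabla f(x)\|\le\tau$, where $P_E$ is the orthogonal projection. Both methods split $\R^n$ into subspaces of geometrically growing size, and stop differencing at the first one that gives useful information.

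\begin{mdframed}
\textbf{Algorithm 1: Multilevel subspace search}
\step0 Set $J=\lceil\log_2n\rceil+1$, $\tau=\epsilon/(8\sqrt J)$, $x=0$, $V_0=\dots=V_{J-1}=\{0\}$ and $V_J=\R^n$.
\step1 Let $E_j$ be the orthogonal complement of $V_0+\dots+V_{j-1}$ in $V_0+\dots+V_j$. Compute $g_{E_j}(x)$ for $j=1,2,\dots,J$ until $\|g_{E_j}(x)\|\ge4\tau$. If this never happens, return $x$.
\step2 Set $d=g_{E_j}(x)/\|g_{E_j}(x)\|$, $V_{j-1}:=V_{j-1}+\R d$ and $i=\dim V_{j-1}$. Replace $x$ by $x-\frac{i\tau}2d$ if this lowers $f$.
\step3 If $i=2^{j-1}$, reset $V_{j-1}:=\{0\}$. Go to Step 1.
\end{mdframed}

\begin{theorem}\label{thm:A}
Under A1--A2, Algorithm 1 returns an $\epsilon$-stationary point after $\mathcal O\big(K\log(2n)+n\sqrt{K\log(2n)}\big)$ evaluations.
\end{theorem}
\begin{proof}
The $E_j$ form an orthogonal decomposition of $\R^n$, so a returned point has gradient norm at most $5\tau\sqrt J<\epsilon$.

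Call $j$ the level of the iteration, and call the iterations of level $j$ between two resets of $V_{j-1}$ a batch. The directions $d_1,\dots,d_m$ of a batch are orthonormal, so $\sum_id_i^THd_i\le1$. Hence at least $m/4$ of the indices $i>m/2$ satisfy $d_i^THd_i\le4/m\le4/i$. Since $\ip{\nabla f(x)}{d_i}\ge3\tau$, each of these steps lowers $f$ by at least $\frac32i\tau^2-\frac12i\tau^2=i\tau^2$. The batch thus lowers $f$ by at least $m^2\tau^2/8$, whether or not it is finished. By A1, at every moment of the run,
\[
\sum_{\text{batches}}m^2\le8\tau^{-2}=512JK.
\]
An iteration of level $j$ costs at most $2^{j+1}$ evaluations. A finished batch has $m=2^{j-1}$ and so costs at most $4m^2$. Each level has at most one unfinished batch, and these cost at most $\sum_j2^{j+1}\sqrt{512JK}\le16n\sqrt{512JK}$ in total. The first value and the last iteration add $n+1$ evaluations.
\end{proof}

This proof uses A2 only through Lemma~\ref{lem:H}. To go below $K$ we learn the network itself, over a finite set of neurons.

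\begin{lemma}\label{lem:dict}
Let $R\ge1>\tau>0$. There is a finite set $\mathcal D$ of neurons with $1$-Lipschitz gradients, with $\log|\mathcal D|=\mathcal O(n\log(2R/\tau))$, that has the following property. For every $f$ satisfying A2, there are a probability vector $\pi^*$ on $\mathcal D$ and $c\in\R^n$ such that
\[
\Big\|\nabla f(x)-c-\sum_{\nu\in\mathcal D}\pi^*_\nu\nabla\nu(x)\Big\|\le\tau\qquad\text{for }\|x\|\le R.
\]
\end{lemma}
\begin{proof}
By compactness of the simplex, it suffices to treat networks with $\sum_j|a_j|\|w_j\|^2\le1$, taking $c=\nabla f(0)-\sum_\nu\pi^*_\nu\nabla\nu(0)$. Up to a constant, such a network is a convex combination of $0$ and of neurons $\nu(x)=\pm\lambda^{-2}\phi(\lambda\ip ux+b)$ with $\|u\|=1$ and $\lambda>0$. We have
\[
\nabla\nu(x)-\nabla\nu(0)=\pm u\int_0^{\ip ux}\phi''(\lambda s+b)\,ds.
\]
Since $|\phi'|\le2$ and $\phi''$ decays exponentially, this vector has norm at most $\tau$ on the ball unless $\lambda\le4/\tau$ and $|b|\le CR/\tau$, for an absolute constant $C$. Since $\phi''$ and $\phi'''$ are bounded, it is $CR^2$-Lipschitz in $(u,\lambda,b)$. Let $\mathcal D$ consist of $0$ and of the neurons of both signs on a $\tau/(CR^2)$-net of this bounded parameter set.
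\end{proof}

Given a point $x$, an approximate gradient $g$ at $x$, and a probability vector $\pi$ on $\mathcal D$, our surrogate is the affinely corrected network
\begin{equation}\label{eq:sur}
m(y)=f(x)+\ip g{y-x}+\sum_\nu\pi_\nu\,\bar\nu(y),\qquad
\bar\nu(y)=\nu(y)-\nu(x)-\ip{\nabla\nu(x)}{y-x}.
\end{equation}

\begin{mdframed}
\textbf{Algorithm 2: Descent on a learned network}
\step0 Set $J=\lceil\log_2(n+1)\rceil$, $r=K^{-1/6}$, $\theta=\epsilon/(8r\sqrt J)$, $\tau=\theta r/8$ and $R=1+4/\epsilon$. Let $\pi$ be uniform on $\mathcal D$, and set $x=0$ and $g=g_{\R^n}(x)$.
\step1 Follow the gradient flow of \eqref{eq:sur} from $x$ to the first point $y$ with $m(y)\le f(x)-\epsilon r/2$ or $\|\nabla m(y)\|\le\epsilon/2$. Evaluate $f(y)$. Go to Step 2 if the first inequality holds, and to Step 3 otherwise.
\step2 If $f(y)\le f(x)-\epsilon r/4$, set $x:=y$ and $g:=g_{\R^n}(x)$, and go to Step 1. Otherwise set $p=1$ and $\ell_\nu=\bar\nu(y)/r^2$, and go to Step 4.
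\step3 Let $d_\nu=\nabla\bar\nu(y)/r$ and $\Sigma=\sum_\nu\pi_\nu d_\nu d_\nu^T$. Order an orthonormal eigenbasis of $\Sigma$ by decreasing eigenvalue, and let $E_j$ be spanned by the vectors with index in $[2^{j-1},2^j)$. Compute $v=g_{E_j}(y)-P_{E_j}\nabla m(y)$ for $j=1,2,\dots,J$ until $\|v\|\ge\theta r$. If this never happens, return $y$. Otherwise set $p=2^{j-1}$ and $\ell_\nu=\ip v{d_\nu}/\|v\|$.
\step4 Multiply each $\pi_\nu$ by $\exp(p\theta\ell_\nu/4)$, normalize, and go to Step 1.
\end{mdframed}

In Step 3, an error that takes many evaluations to detect lies in a direction of small variance. It therefore allows a proportionally larger update of the weights.

\begin{theorem}\label{thm:B}
Under A1--A2, if $K\ge2$ and $n\le K^{1/3}$, Algorithm 2 returns an $\epsilon$-stationary point after $\mathcal O(nK^{2/3}\log^2K)$ evaluations.
\end{theorem}
\begin{proof}
In Step 1, $m$ decreases by at least $\epsilon/2$ per unit of length, so $y$ exists and $\|y-x\|\le r$. By A1, the point $x$ moves at most $4/(\epsilon r)=4K^{2/3}$ times, at a cost of $n+1$ evaluations each. In particular, $\|x\|,\|y\|\le R$. A returned point has gradient norm at most $\epsilon/2+\sqrt J(\theta r+\tau)<\epsilon$.

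Consider an iteration that reaches Step 4. It costs at most $2p$ evaluations. We claim that
\begin{equation}\label{eq:margin}
|\ell_\nu|\le1,\qquad\sum_\nu\pi_\nu\ell_\nu^2\le\frac1p,\qquad\ip{\pi^*-\pi}{\ell}\ge\frac\theta2.
\end{equation}
The first bound holds because $\nabla\nu$ is $1$-Lipschitz. It gives the second in Step 2. In Step 3, the second holds because $\operatorname{tr}\Sigma\le1$, so that the $p$-th eigenvalue is at most $1/p$. For the third, let $m^*$ be \eqref{eq:sur} with $\pi^*$ in place of $\pi$. Then $m^*(x)=f(x)$, and $\|\nabla m^*-\nabla f\|\le3\tau$ on the ball of radius $R$. In Steps 2 and 3 respectively, $\ip{\pi^*-\pi}{\ell}$ equals
\[
\frac{m^*(y)-m(y)}{r^2}\ge\frac{\epsilon}{4r}-\frac{3\tau}r\ge\frac\theta2,
\qquad
\frac{\ip v{\nabla m^*(y)-\nabla m(y)}}{r\|v\|}\ge\theta-\frac{4\tau}r=\frac\theta2.
\]

Put $\beta=p\theta/4$. Then $\beta\le nK^{-1/3}\le1$. By \eqref{eq:margin} and the inequality $e^s\le1+s+s^2$ for $|s|\le1$, Step 4 lowers the relative entropy $\mathrm{KL}(\pi^*\|\pi)$ by
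\[
\beta\ip{\pi^*}\ell-\log\sum_\nu\pi_\nu e^{\beta\ell_\nu}\ \ge\ \frac{\beta\theta}2-\frac{\beta^2}p=\frac{p\theta^2}{16}.
\]
The relative entropy is nonnegative and starts at no more than $\log|\mathcal D|$. These iterations therefore cost at most $32\theta^{-2}\log|\mathcal D|=\mathcal O(nK^{2/3}\log^2K)$ evaluations in total.
\end{proof}

Theorem~\ref{thm:main}(a) follows by using Algorithm 2 when $n\le K^{1/3}$ and Algorithm 1 otherwise.

\section{Storing data in a shallow network}\label{sec:store}

We now show that a table with $T$ entries can be stored in a network of norm about $\sqrt T$, even when the entries are long vectors.

From here on, $J\ge20$ and $k\ge3J$ are fixed integers, $\Lambda$ is a sufficiently large integer, and $T=\Lambda^J$. The symbols $C$, $\mathcal O(\cdot)$ and $o(1)$ may depend on $J$ and $k$, but not on $\Lambda$. In any dimension, $\psi$ denotes a fixed smooth, radial, radially nonincreasing function with $\psi(z)=1$ for $\|z\|\le1/2$ and $\psi(z)=0$ for $\|z\|\ge1$. For $g\in C_c^\infty(\R^d)$, put
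\[
\|g\|_A=\int(1+\|\xi\|/\Lambda)^6\,|\hat g(\xi)|\,d\xi.
\]
This norm is translation invariant and submultiplicative on tensor products. It is bounded by a constant on the dilates $g(\cdot/s)$ of a fixed $g$ with $s\ge1/(4\Lambda)$.

\begin{lemma}\label{lem:fourier}
If $g\in C_c^\infty(\R^d)$ is real and supported in the ball of radius $R\ge1$ about $0$, then $\|g\|_\cN\le C_dR\Lambda^6\|g\|_A$. This holds for every $\Lambda\ge1$.
\end{lemma}
\begin{proof}
Let $\varphi(s)=\phi(s+\frac12)-\phi(s-\frac12)$ for the sigmoid, and $\varphi(s)=\phi(s+1)-2\phi(s)+\phi(s-1)$ otherwise. Then $\varphi$ is even and decays exponentially, with $\int\varphi=1$ and $\int|\varphi|\le2$. Let $S_l$ be convolution with $2^l\varphi(2^l\cdot)$. On $L^1$ and on $L^\infty$, we have $\|I-S_l\|\le3$ and $\|(I-S_l)G\|\le C4^{-l}\|G''\|$.

For $G\in C_c^\infty(\R)$, put $G_l=\prod_{i=0}^{l-1}(I-S_i)G$. Applying the second estimate to the last three factors gives $\|G_l\|_1\le C(3/64)^l\|G^{(6)}\|_1$ for $l\ge3$. In the same way, $G_l$ and $G_l'$ tend uniformly to zero, so $G=\sum_{l\ge0}S_lG_l$. Riemann sums give $\|S_lG_l\|_\cN\le4\cdot8^l\|G_l\|_1$, and hence
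\begin{equation}\label{eq:1d}
\|G\|_\cN\le C\big(\|G\|_1+\|G^{(6)}\|_1\big).
\end{equation}

We may assume that $d$ is odd: otherwise, multiply $g$ by $\psi(x_{d+1})$ and restrict to $x_{d+1}=0$ at the end. Fourier inversion in polar coordinates gives
\[
g(x)=\int_{\|u\|=1}G_u(\ip ux)\,du,\qquad G_u(s)=\frac1{2(2\pi)^d}\int_\R\hat g(\lambda u)\lambda^{d-1}e^{\mathrm i\lambda s}\,d\lambda.
\]
The function $G_u$ is a multiple of the $(d-1)$-th derivative of the Radon transform of $g$, so it is supported in $[-R,R]$. By \eqref{eq:1d}, $\|G_u\|_\cN\le CR\int|\hat g(\lambda u)||\lambda|^{d-1}(1+|\lambda|)^6d\lambda$. Integrating over $u$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:table}
Let $h\in C_c^\infty(\R^k\times\R^d)$, let $a_1,\dots,a_M\in\R^k$ be at mutual distances at least $2/\Lambda$, and let $x_m\in\R^d$ and $|c_m|\le1$. Then
\[
g(z,x)=\sum_{m=1}^Mc_m\,\psi(\Lambda(z-a_m))\,h(z-a_m,x-x_m)
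\]
satisfies $\|g\|_A\le C\sqrt M\,\|h\|_A$.
\end{lemma}
\begin{proof}
We have $\hat g(\zeta,\xi)=(2\pi)^{-k}\int\hat h(\zeta',\xi)\,\hat s_{\zeta',\xi}(\zeta-\zeta')\,d\zeta'$, where
\[
s_{\zeta',\xi}(z)=\sum_mc_me^{-\mathrm i\ip{\zeta'}{a_m}-\mathrm i\ip\xi{x_m}}\psi(\Lambda(z-a_m)).
\]
So it suffices to show that $\|s\|_A\le C\sqrt M$ for each such $s$. By Cauchy--Schwarz, $\|s\|_A\le C\|s(\cdot/\Lambda)\|_{H^{k+6}}$. This Sobolev norm is $\mathcal O(\sqrt M)$, because $s(\cdot/\Lambda)$ is a combination of $M$ nonoverlapping translates of $\psi$.
\end{proof}

For vector entries, fix a smooth $\gamma:\R\to[0,1]$ that is supported in $(\frac14,\frac34)$ and equals $1$ on $[\frac13,\frac23]$. Call the $T$ elements of $\{0,\dots,\Lambda-1\}^J$ \emph{leaves}. For a leaf $\alpha$ and $t\in\R^J$, put $\Gamma_\alpha(t)=\prod_j\gamma(t_j-\alpha_j)$. These functions have disjoint supports. Let $\sigma(s)=s\,\psi(s/(2\Lambda))$. It is odd, equals $s$ on $[-\Lambda,\Lambda]$, and satisfies $|\sigma|\le2\Lambda$ and $|\sigma'|,|\sigma''|\le C$. The Hartley matrix
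\[
h_{\alpha\beta}=T^{-1/2}(\cos+\sin)(2\pi\ip\alpha\beta/\Lambda)
\]
is symmetric and orthogonal. For a family $U=(u_\alpha)$ of vectors in $\R^N$ indexed by the leaves, and for $q\in\R^N$, define
\[
\tilde u_\beta=\sum_\alpha h_{\alpha\beta}u_\alpha,\qquad
\Theta^U_\alpha(q)=\sum_\beta h_{\alpha\beta}\,\sigma(\ip{\tilde u_\beta}q),\qquad
\Theta^U(t,q)=\sum_\alpha\Gamma_\alpha(t)\Theta^U_\alpha(q).
\]
We call $U$ \emph{regular} if $\|u_\alpha\|\le2$, $\|\tilde u_\alpha\|\le2$ and $\|\nabla\Theta_\alpha^U(q)\|\le(\Lambda+\|q\|)/4$ for all $\alpha$ and $q$. We write $\PP$ for the measure under which all coordinates are independent centered Gaussians of variance $1/N$.

\begin{lemma}\label{lem:vector}
Let $\Lambda^7\le N\le\sqrt T$. Then $\PP(U\text{ is regular})=1-o(1)$. Moreover, for regular $U$:
\begin{itemize}
\item[(i)] $\Theta_\alpha^U(q)=\ip{u_\alpha}q$ whenever $\|q\|\le\Lambda/2$;
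\item[(ii)] the functions $\Theta^U(t,q)$ and $\sigma(s)\Theta^U(t,q)$ have network norm, values and gradients bounded by $C\Lambda^{10}\sqrt T$.
\end{itemize}
\end{lemma}
\begin{proof}
The families $(\tilde u_\beta)$ and $(u_\alpha)$ have the same law, so the norm conditions fail with probability at most $2Te^{-N/2}$. When they hold, $\nabla\Theta_\alpha^U$ is bounded by $C\sqrt T$ and is $C\sqrt T$-Lipschitz. It then suffices to check that $\ip e{\nabla\Theta^U_\alpha(q)}\le\Lambda/10$ for all $\alpha$, all $q$ in a $1/T$-net of the ball of radius $T$, and all $e$ in a $1/2$-net of the unit sphere. These are $e^{\mathcal O(N\log T)}$ conditions. Each concerns a sum of independent variables
\[
X_\beta=h_{\alpha\beta}\ip{\tilde u_\beta}e\,\sigma'(\ip{\tilde u_\beta}q).
\]
They are symmetric, because $\sigma'$ is even, and $|X_\beta|\le CT^{-1/2}|\ip{\tilde u_\beta}e|$. So $\mathbb Ee^{\lambda X_\beta}=\mathbb E\cosh(\lambda X_\beta)\le e^{C\lambda^2/(TN)}$, and each condition fails with probability at most $e^{-N\Lambda^2/C}$. A union bound proves the first claim.

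Part (i) follows from the orthogonality of $(h_{\alpha\beta})$. For (ii), write
\[
\Theta^U=\sum_\beta\tilde\Gamma_\beta(t)\,\sigma(\ip{\tilde u_\beta}q),\qquad\tilde\Gamma_\beta=\sum_\alpha h_{\alpha\beta}\Gamma_\alpha.
\]
The bounds on values and gradients follow term by term. The function $\sqrt T\,\tilde\Gamma_\beta$ is a combination of two tensor products of functions $\sum_{l=0}^{\Lambda-1}e^{\mathrm i\vartheta l}\gamma(\cdot-l)$. The Fourier transform of each factor is $\hat\gamma$ times a shifted Dirichlet kernel, whose modulus has integral $\mathcal O(\log\Lambda)$ over a period. Hence $\|\tilde\Gamma_\beta\|_A\le CT^{-1/2}\log^J\Lambda$. Also $\|\sigma\|_A\le C\Lambda$. By Lemma~\ref{lem:fourier} and composition with a linear map of norm at most $2$, each of the $T$ terms has network norm at most $C\Lambda^{10}T^{-1/2}$, with or without the factor $\sigma(s)$.
\end{proof}

\section{Lower bounds}\label{sec:low}

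The hard objective has $J$ levels. On each level, a clock variable can advance only while a register sits at a hidden key. The next key is disclosed only when the level below has completed a full run. Below the last level is a lock, which must be opened once for each of the $T$ leaves.

\subsection{The hard objective}

Level $j\in\{1,\dots,J\}$ has a clock $t_j\in\R$ and two registers $z_{j,0},z_{j,1}\in\R^k$. There is one further block of variables $y$. A \emph{lock} consists of a smooth function $W(t,y)\ge-1$ with $W(0)=0$, and of smooth functions $o_\alpha(y)\in[0,1]$ with $\|\nabla o_\alpha\|\le C\Lambda$, one for each leaf, such that
\begin{equation}\label{eq:lock}
\|\nabla_yW(t,y)\|\le\Lambda^{-8}\quad\Longrightarrow\quad
\|\nabla_tW(t,y)\|\le1,\ \text{ and }\ o_\alpha(y)=1\text{ if }\Gamma_\alpha(t)=1.
\end{equation}

Fix smooth functions $\chi,\omega:\R\to[0,1]$ and $b:\R\to[0,\infty)$ as follows. The function $\chi$ is supported in $[-\frac23,\frac23]$, is nondecreasing on $(-\infty,0]$, and satisfies $\sum_{i\in\mathbb Z}\chi(t-i)=1$. The function $\omega$ is supported in $(-\frac34,\frac34)$ and equals $1$ on $[-\frac23,\frac23]$. Finally, $|b'|\le1$, and $b(t)=|t|$ for $|t|\ge\frac13$. On $\R^k$, let
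\[
c(z)=(1-\psi(z/2))\|z\|^2,\qquad\Phi(z)=\int_{1/(4\Lambda)}^{10}\psi(z/s)\,ds.
\]
Then $0\le\Phi\le10$ and $\|\Phi\|_A\le C$. The radial derivative of $\Phi$ is nonpositive. For $1/(4\Lambda)\le\|z\|\le5$, it equals $\int_{1/2}^1\psi'(u)\,du/u\le-1$.

A \emph{word} is a string of at most $J$ letters from $\{0,\dots,\Lambda-1\}$. For each word $\alpha$ of length $j-1<J$ and each $i\in\{0,\dots,\Lambda\}$, we choose a \emph{key} $a_{\alpha i}$ in the unit ball of $\R^k$. All keys are at mutual distances at least $2/\Lambda$. With $z=z_{j,\,i\bmod2}$, put
\[
\psi_{\alpha i}=\psi(\Lambda(z-a_{\alpha i})),\qquad\Phi_{\alpha i}=\Phi(z-a_{\alpha i}).
\]
Starting from $G_\emptyset=1$, define for the same $\alpha$
\begin{align*}
G_{\alpha i}&=G_\alpha\,\gamma(t_j-i)\,\psi_{\alpha i}\quad(i<\Lambda),\qquad\qquad o_\alpha=\omega(t_j-\Lambda)\,\psi_{\alpha\Lambda},\\
P_{\alpha i}&=\psi_{\alpha i}+\gamma(t_j-i)\,\psi_{\alpha,i+1}+\gamma(t_j-i+1)\,\psi_{\alpha,i-1}\,o_{\alpha,i-1},\\
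F_\alpha&=\sum_{i=0}^\Lambda\Big[3(t_j+1)\chi(t_j-i)\,\psi_{\alpha i}+\Lambda^{-11}\omega(t_j-i)\,P_{\alpha i}\,\Phi_{\alpha i}\Big].
\end{align*}
In $P_{\alpha i}$, the second summand is replaced by $0$ if $i=\Lambda$, and the third by $1$ if $i=0$. Let $\kappa_j=(C_0\Lambda)^{J-j+1}$, where $C_0$ is a large absolute constant, and set
\begin{equation}\label{eq:F}
F=\sum_{j=1}^J\kappa_j\Big[b(t_j)+c(z_{j,0})+c(z_{j,1})-\sum_{|\alpha|=j-1}G_\alpha F_\alpha\Big]+W(t,y).
\end{equation}
The objective is $f=F\circ D$, where $D$ divides the variables of level $j$ by $\Lambda^{J-j}$ and leaves $y$ unchanged. We first show that every nearly stationary point reveals the last key $a_\Lambda$ of the first level.

\begin{lemma}\label{lem:stat}
If $\|\nabla f(x)\|\le\Lambda^{-13}$, then $\psi_\Lambda=1$ at $Dx$.
\end{lemma}
\begin{proof}
All functions are evaluated at $Dx$. The gradient of $F$ in the variables of level $j$ has norm at most $\Lambda^{-14}\kappa_j$. At most one word of each length has $G_\alpha\ne0$. Hence $\|\nabla_yW\|\le\Lambda^{-13}+C\kappa_J\Lambda^{-10}\le\Lambda^{-8}$, and \eqref{eq:lock} applies.

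We prove that $G_\alpha=1$ implies $o_\alpha=1$, by downward induction on $|\alpha|$. The case $\alpha=\emptyset$ gives the lemma. For leaves, the claim follows from \eqref{eq:lock}. Let $|\alpha|=j-1<J$ and $G_\alpha=1$, and put $I=\{i\in\{0,\dots,\Lambda\}:|t_j-i|\le\frac23\}$.

\emph{Registers.} We first show that
\begin{equation}\label{eq:pull}
i\in I\ \text{ and }\ P_{\alpha i}\ge\Lambda^{-2}\quad\Longrightarrow\quad\psi_{\alpha i}=1.
\end{equation}
A term of \eqref{eq:F} that involves a key $a_{\alpha'i'}$ of level $j$ vanishes unless $|t_j-i'|<\frac34$ and $\gamma(t_l-\alpha'_l)\ne0$ for all $l<j$. So, for the present $t$, the register $z=z_{j,\,i\bmod2}$ interacts only with the key $a=a_{\alpha i}$. As a function of $z$, and up to a constant, $F$ is $\kappa_jc(z)$ minus a polynomial in $\psi_{\alpha i}$ and $\Phi_{\alpha i}$ with nonnegative coefficients.

Suppose that $\psi_{\alpha i}<1$, so that $\|z-a\|>1/(2\Lambda)$, and differentiate in the direction $(z-a)/\|z-a\|$. Every term contributes a nonnegative amount; for $c$ this uses $\|a\|\le1$. If $\|z-a\|\le5$, the derivative of $\Phi_{\alpha i}$ contributes at least $\Lambda^{-13}\kappa_j$. Otherwise $c$ contributes at least $8\kappa_j$. Both exceed $\Lambda^{-14}\kappa_j$, which proves \eqref{eq:pull}.

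It follows that one of two cases holds:
\begin{itemize}
\item[(A)] $0\notin I$, and $\psi_{\alpha i}<\Lambda^{-2}$ for all $i\in I$;
\item[(B)] $I\ne\emptyset$, and $\psi_{\alpha i}=1$ for all $i\in I$.
\end{itemize}
Indeed, if (A) fails, then \eqref{eq:pull} gives $\psi_{\alpha i}=1$ for some $i\in I$. This settles the case $|I|=1$. Otherwise $I=\{i,i+1\}$ for some $i$, and $\gamma(t_j-i)=1$. If $\psi_{\alpha,i+1}=1$, then $P_{\alpha i}\ge1$. If $\psi_{\alpha i}=1$, then $G_{\alpha i}=1$, so $o_{\alpha i}=1$ by induction and $P_{\alpha,i+1}\ge1$. Either way, \eqref{eq:pull} gives (B).

\emph{Clock.} We have
\[
\kappa_j^{-1}\partial_{t_j}F=b'(t_j)-\sum_{i\in I}\psi_{\alpha i}\,\partial_{t_j}\big[3(t_j+1)\chi(t_j-i)\big]+E,\qquad|E|\le\tfrac14.
\]
To bound $E$, note that $W$ and the terms of levels $j-1$ and $j$ that carry the factor $\Lambda^{-11}$ contribute $o(1)$. A level $l>j$ depends on $t_j$ only through one factor $\gamma$. It contributes at most an absolute constant times $\Lambda\kappa_l/\kappa_j$, and $\sum_{l>j}\Lambda\kappa_l/\kappa_j\le2/C_0$. No other term depends on $t_j$.

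In case (A), $|b'(t_j)|=1$ and the sum is $\mathcal O(1/\Lambda)$. Then $|\partial_{t_j}F|\ge\kappa_j/2$, which is impossible. In case (B), the right-hand side is at most $-\frac34$ for $t_j\in[-\frac23,-\frac13]$, and at most $1-3+\frac14$ for $t_j\in[-\frac13,\Lambda+\frac13]$. So $t_j>\Lambda+\frac13$ and $I=\{\Lambda\}$, which gives $o_\alpha=1$.
\end{proof}

\subsection{Three locks}

\paragraph{Lock I.} There is no variable $y$, and we take $W=0$ and $o_\alpha=1$.

\paragraph{Lock II.} Let $y\in\R^N$ with $N\ge2$. For unit vectors $u_\alpha$, take
\[
W=\Lambda^{-3}\sum_\alpha\Gamma_\alpha(t)\,\sigma(\ip{u_\alpha}y),\qquad o_\alpha=1-\psi(\ip{u_\alpha}y).
\]
Here $W$ and $\nabla_tW$ are $\mathcal O(\Lambda^{-2})$. If $\Gamma_\alpha(t)=1$ and $o_\alpha(y)<1$, then $\|\nabla_yW\|=\Lambda^{-3}$. So \eqref{eq:lock} holds.

\paragraph{Lock III.} Let $y=(q,p)\in\R^N\times\R^k$ with $\Lambda^7\le N\le\sqrt T$. Take a regular family $U=(u_\alpha)$ and a tuple $V$ of $k$ regular families $V_l=(v_{\alpha l})$. Put
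\begin{gather*}
X_U=\Lambda^{-3}\Theta^U(t,q),\qquad Y_V=\Lambda^{-6}\sum_{l=1}^k\sigma(p_l)\Theta^{V_l}(t,q),\qquad g_\alpha=\big(\ip{u_\alpha}{v_{\alpha l}}\big)_{l\le k},\\
W=\tfrac12\Lambda^{-3}\|q\|^2+\tfrac12\Lambda^{-6}\|p\|^2-X_U-Y_V,\qquad o_\alpha=\psi(\Lambda(p-g_\alpha)).
\end{gather*}
Regularity bounds each $|\Theta|$ by $\Lambda\|q\|/4+\|q\|^2/8$, so $W\ge-1$. Suppose that $\|\nabla_yW\|\le\Lambda^{-8}$. The $q$-component gives $\|q\|\le(1+o(1))(\Lambda+\|q\|)/4$, so $\|q\|<\Lambda/2$. By Lemma~\ref{lem:vector}(i), the same component now gives $q=\sum_\alpha\Gamma_\alpha(t)u_\alpha+\mathcal O(\Lambda^{-2})$, and hence $\|\nabla_tW\|\le1$. If $\Gamma_\alpha(t)=1$, the $p$-component gives $p_l=\sigma'(p_l)\ip{v_{\alpha l}}q+\mathcal O(\Lambda^{-2})$. Thus $|p_l|\le C$, so $\sigma'(p_l)=1$ and $p=g_\alpha+\mathcal O(\Lambda^{-2})$. This proves \eqref{eq:lock}.

\begin{lemma}\label{lem:size}
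We have $f(0)-\inf f\le C\Lambda T$. Moreover, $\|f\|_\cN\le C\Lambda^{10}\sqrt T$ with Lock I or III, and $\|f\|_\cN\le C\Lambda^{10}T$ with Lock II.
\end{lemma}
\begin{proof}
The first bound follows from $0\le F_\alpha\le C\Lambda$ and $\sum_j\kappa_j\le CT$.

The function $s\mapsto s^2$ has finite network norm, as a limit of rescaled second differences of $\phi$ at a point where $\phi''\ne0$. With Lemma~\ref{lem:fourier} for $\Lambda=1$, this gives $\|c\|_\cN\le C$. Also $\|b\|_\cN\le C$, because $b=b\psi+\sum_{l\ge0}2^lg(2^{-l}\cdot)$ with $g(t)=|t|(\psi(t/2)-\psi(t))$. For Lock III, the quadratic part of $W$ has norm $\mathcal O(N)=\mathcal O(\sqrt T)$, and Lemma~\ref{lem:vector} covers the rest. For Lock II, we apply Lemma~\ref{lem:fourier} separately to the $T$ terms of $W$ and to the $T$ terms containing the function $o_\alpha$ of a leaf, treating $\ip{u_\alpha}y$ as one variable and splitting $o_\alpha$ into its two summands. This gives $C\Lambda^{10}T$.

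Expand the remaining terms of $\sum_{|\alpha|=j-1}G_\alpha F_\alpha$, writing $t_j+1=(t_j-i)+(i+1)$. Group them by the summand they come from and by the parities of the letters of $\alpha i$, keeping the constant summand of $P_{\alpha0}$ apart. There are $\mathcal O(1)$ groups of at most $2T$ terms each. The terms of a group depend on the same variables and are supported, in those variables, in a ball of radius $C\Lambda$. They are translates of one function, with coefficients $\mathcal O(\Lambda)$.

The single term $\omega(t_1)\Phi_0$ is covered by Lemma~\ref{lem:fourier}. In every other group, each term has a factor $\psi(\Lambda(z-a))$ whose key $a$ differs from term to term. The other factors form a tensor product $h$ with $\|h\|_A\le C$; if $h$ does not involve $z$, we insert the harmless factor $\psi(z-a)$. By Lemmas~\ref{lem:fourier} and~\ref{lem:table}, each group has network norm at most $C\Lambda^8\sqrt T$.

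For $j<J$, these terms involve only the levels up to $j+1$. So multiplying by $\kappa_j$ and composing with $D$ costs a factor of at most $\kappa_j\Lambda^{-2(J-j-1)}\le C\Lambda^2$. For $j=J$, and for the terms with $b$ and $c$, the factor is at most $C\Lambda$.
\end{proof}

\subsection{The resisting oracle}

We describe queries in the variables of $F$. Order the leaves and the indices of keys lexicographically, with prefixes first.

A \emph{schedule for $M$ queries} is a strategy that faces up to $M$ adaptive queries. It assigns each query to a leaf, called its \emph{stage}, in nondecreasing order, and announces a number. At the end it produces a lock and a function $e(t,y)$ such that:
\begin{itemize}
\item[(S1)] for each leaf $\alpha$, the function $o_\alpha$ was fixed before any query of a later stage was answered;
\item[(S2)] $\Gamma_\alpha(t)\,o_\alpha(y)=0$ at every query of stage $\alpha$, except possibly the first;
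\item[(S3)] the announced numbers are the values of $W+e$, and $|e|$, $\|\nabla e\|$ and $\|e\|_\cN$ are at most $2/T$.
\end{itemize}

\begin{lemma}\label{lem:keys}
Suppose that a schedule for $M\le\Lambda^{k-1}$ queries exists. Then, for every deterministic method making at most $M$ queries, the schedule and a choice of keys yield an objective $(F+e)\circ D$ whose gradient has norm above $\Lambda^{-14}$ at all queries and at the output.
\end{lemma}
\begin{proof}
When the first query of stage $\alpha$ arrives, we choose all keys $a_\nu$ with $\nu\le\alpha$ that have not yet been chosen. The remaining keys, which include $a_\Lambda$, are chosen after the output. Each new key is placed at distance at least $2/\Lambda$ from the earlier keys and from all register values seen so far, including those of the current query or output. This excludes $\mathcal O(\Lambda^{k-1})$ balls of radius $2/\Lambda$, which cannot cover the unit ball.

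At a query of stage $\alpha$, we thus have $\psi_\nu=0$ for all $\nu>\alpha$. We also have $G_\alpha o_\alpha=0$: for the first query because $\psi_\alpha=0$, and for the others by (S2). We claim that $G_\beta P_{\beta i}=0$ whenever $\beta i>\alpha$. If $\beta>\alpha$, then $G_\beta=0$. Otherwise $\beta$ is a prefix of $\alpha$ and $i>\alpha_j$, where $j=|\beta|+1$. In that case $G_\beta P_{\beta i}=G_{\beta'}o_{\beta'}$ with $\beta'=(\beta,i-1)$. This vanishes if $\beta'\ge\alpha$. Otherwise $\beta'$ is a proper prefix of $\alpha$, and $o_{\beta'}$ contains the factor $\psi_{\beta'\Lambda}=0$. The claim follows.

So, at this query, $F-W$ depends only on keys already chosen and on the functions $o_{\alpha'}$ of earlier leaves. By (S1) and (S3), we can answer with the value of the final function $F+e$. Finally, $\psi_\Lambda=0$ at all queries and at the output. By Lemma~\ref{lem:stat}, the gradient norm there exceeds $\Lambda^{-13}-2/T>\Lambda^{-14}$.
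\end{proof}

\begin{lemma}\label{lem:sched}
There are schedules for $T$ queries with Lock I, for $(N-1)T$ queries with Lock II, and for $\Lambda^{-6}NT$ queries with Lock III.
\end{lemma}
\begin{proof}
For Lock I, assign one query to each stage and take $e=0$.

For Lock II, also take $e=0$. Answer the first $N-1$ queries with $\Gamma_\alpha(t)\ne0$ as if $\ip{u_\alpha}y=0$. Immediately afterwards, or at the end of the run, fix $u_\alpha$ orthogonal to their $y$-components. The stage of a query is the first leaf whose vector is not yet fixed. Each query counts toward at most one leaf, so such a leaf exists for each of the first $(N-1)T$ queries.

For Lock III, a query with large $q$ depends on all entries of $U$ and $V$. We first limit what one exact value can reveal.

\emph{Rounding.} Let $\mathcal C$ be the convex hull of all $\pm X_U$ and $\pm Y_V$ built from regular families. By Lemma~\ref{lem:vector}, its elements have values, gradients and network norms at most $T$. We maintain Borel sets $\mathcal U$ and $\mathcal V$ of surviving candidates, initially all regular ones. We also maintain perturbed functions $X_U^m$ and $Y^m_V$, starting from $X_U^0=X_U$ and $Y_V^0=Y_V$. After the queries $x_1,\dots,x_m$, all surviving $X_U^m$ agree at these points, and so do all surviving $Y^m_V$.

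When $x_m$ arrives, let $w$ be the supremum of $e(x_m)$ over those $e\in\mathcal C$ that vanish at $x_1,\dots,x_{m-1}$. Choose such a function $e_m$ with $e_m(x_m)\ge w/2$. Put $X_U^m=X_U^{m-1}+c_Ue_m$, where $c_U\in[0,T^{-4})$ makes $X^m_U(x_m)$ an integer multiple of $T^{-4}e_m(x_m)$. If $w=0$, take $c_U=0$.

There are at most $T^2$ queries, so all perturbed functions lie in $2\mathcal C$. The difference of two surviving functions $X^{m-1}_U$ thus lies in $4\mathcal C$ and vanishes at the earlier queries. Its value at $x_m$ is therefore at most $4w\le8e_m(x_m)$. Hence $X_U^m(x_m)$ takes at most $8T^4+2\le T^5$ values, and we keep the class of largest measure. We do the same for $V$, and announce the resulting value of the perturbed $W$. In this way each query divides the measures of $\mathcal U$ and $\mathcal V$ by at most $T^5$. For any surviving pair, the total perturbation lies in $2T^{-2}\mathcal C$, so (S3) holds.

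\emph{Prescribing inner products.} Put $\varrho=N\Lambda^{-5}\ge\Lambda^2$. Let $Z\subset\R^N$ and $Z'\subset\R^{Nk}$ be Borel sets of measure at least $e^{-3\varrho}$, and let $g^*\in\R^k$ with $\|g^*\|\le1$. We claim that
\begin{equation}\label{eq:pair}
\big(\ip u{v_l}\big)_{l\le k}=g^*+\mathcal O(\Lambda^{-2})\qquad\text{for some }u\in Z\text{ and }(v_l)\in Z'.
\end{equation}
Draw $\bar v_0,\dots,\bar v_k\in\R^N$ independently from $\PP$, and put $\bar u=\sum_{l\ge1}g^*_l\bar v_l+(1-\|g^*\|^2)^{1/2}\bar v_0$. Then $\bar u$ also has law $\PP$. By Chebyshev's inequality, with probability $1-o(1)$ all these vectors have norm at most $2$ and $|\ip{\bar u}{\bar v_l}-g_l^*|\le\Lambda^{-2}$ for $l\ge1$. The Gaussian concentration inequality of \cite{Mau} states that $\mathbb E\exp(N\operatorname{dist}(\bar u,Z)^2/4)\le1/\PP(Z)$. Therefore
\[
\PP\big(\operatorname{dist}(\bar u,Z)\ge\Lambda^{-2}\big)\le\exp(3\varrho-N\Lambda^{-4}/4)=o(1).
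\]
The same holds for $(\bar v_l)_{l\ge1}$ and $Z'$. Passing to nearby points of $Z$ and $Z'$ gives \eqref{eq:pair}.

\emph{Stages.} We close stage $\alpha$ by fixing $u_\alpha$ and $v_\alpha=(v_{\alpha l})_l$, which gives (S1). The sets $\mathcal U$ and $\mathcal V$ are then replaced by their fibers over these values, and are measured in the remaining coordinates. Put
\[
\mathcal E=-\log\PP(\mathcal U)-\log\PP(\mathcal V)\ge0.
\]
Initially $\mathcal E\le1$, by Lemma~\ref{lem:vector}. At the start of stage $\alpha$ there are two cases.

Suppose first that one of the two sets has a fiber, over a value of $u_\alpha$ or of $v_\alpha$, whose measure exceeds $e^\varrho$ times that of the set. We fix this value. For the other set, we fix a value whose fiber has at least the average measure. The stage is \emph{skipped}, with no queries, and $\mathcal E$ decreases by at least $\varrho$.

Otherwise the stage is \emph{played}. It lasts for $m_0=\lfloor\varrho/(5\log T)\rfloor$ queries, or until the method stops. During it, each set loses at most a factor $e^\varrho$ in measure. So every fiber of the reduced set $\mathcal U$ has measure at most $e^{2\varrho}\PP(\mathcal U)$. The set $Z$ of values $u_\alpha$ whose fiber has measure at least $\PP(\mathcal U)/2$ therefore satisfies $\PP(Z)\ge e^{-2\varrho}/2$. The same holds for the corresponding set $Z'$ of values $v_\alpha$. Since $m_0\le\Lambda^{k-1}$, we can choose $g^*$ in the unit ball at distance at least $2/\Lambda$ from the $p$-components of the queries of this stage. We fix $u_\alpha\in Z$ and $v_\alpha\in Z'$ by \eqref{eq:pair}. Then $o_\alpha=0$ at these queries, which gives (S2). The quantity $\mathcal E$ increases by at most $2\varrho+2\log2\le3\varrho$.

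Since $\mathcal E\ge0$, the number of skipped stages is at most one plus three times the number of played stages. Closing all $T$ stages while the method is still running thus takes at least $m_0T/5\ge\Lambda^{-6}NT$ queries. So every query within the budget receives a stage. At the end, we close the current stage and take any surviving $U$ and $V$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Take $\epsilon=\Lambda^{-14}$ and $\Delta=\Lambda^2T$. Take $B=\Lambda^{11}\sqrt T$ for Locks I and III, and $B=\Lambda^{11}T$ for Lock II. By Lemma~\ref{lem:size} and (S3), the objectives of Lemma~\ref{lem:keys} satisfy these bounds. The value of $B\Delta\epsilon^{-2}$ is $\Lambda^{3J/2+41}$ and $\Lambda^{2J+41}$, respectively.

Choose $J$ large in terms of $\delta$, and put $k=\lceil(2J+41)/\delta\rceil+J+2$. The objectives have at most $N+n_1$ variables, where $n_1=J(2k+1)+k$, and dummy variables can be added. Let $n_0=2n_1+2$, and let $K$ be large.

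First take $\Lambda=\lfloor K^{1/(2J+41)}\rfloor$, so that $T\ge K^{1/2-\delta/2}$, and use Lock II with $N=n-n_1$. Since $n\le K^{1/\delta}$, we have $NT\le\Lambda^{k-1}$. Lemmas~\ref{lem:keys} and~\ref{lem:sched} give
\[
\FE(n,K)\ge(N-1)T\ge\tfrac12K^{-\delta/2}\,n\sqrt K.
\]
Next take $\Lambda=\lfloor K^{1/(3J/2+41)}\rfloor$, so that $T\ge K^{2/3-\delta/4}$ and $\Lambda^7\le K^{\delta/8}$. Put $N=\min\{n-n_1,\lfloor\sqrt T\rfloor\}$. Use Lock III if $N\ge\Lambda^7$, and Lock I otherwise. In both cases
\[
\FE(n,K)\ge\Lambda^{-7}NT\ge\tfrac12\Lambda^{-7}\min\{nT,T^{3/2}\}\ge\tfrac12K^{-\delta/2}\min\{nK^{2/3},K\}.
\]
Averaging the two bounds gives $\FE(n,K)\ge\frac14K^{-\delta/2}Q(n,K)\ge K^{-\delta}Q(n,K)$. Lemma~\ref{lem:keys} covers the queries as well as the output, which gives the last assertion.
\end{proof}

\section{Concluding remarks}

We determined how many evaluations a deterministic method needs on a shallow network, up to a factor $K^\delta$. The dimension-free bound that \cite{TMG} obtained conditionally can be guaranteed, up to a logarithm, for $n\le\sqrt K$, and it fails for polynomially larger $n$. For $n\ll K^{1/3}$, learning the network gives the smaller cost $nK^{2/3}$.

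The results concern evaluation counts only. Algorithm 1 needs only linear algebra, but Algorithm 2 updates exponentially many weights. We do not know whether its bound can be reached in polynomial time, or by the Sobolev training problem used in \cite{TMG}. The lower bounds apply to deterministic methods, and the hard objectives are limits of networks of growing width. The randomized complexity for $n\ll K^{1/3}$ and the effect of a bound on the width remain open.

\end{document}
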